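# LOW-RANK DISCRETE QUADRATIC OPTIMIZATION IN ADDITIVE TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider maximizing a rank-$r$ positive semidefinite form over $n$ variables that take values in the $K$-th roots of unity. Rounding random directions is known to give a $(1-\varepsilon)$-optimal solution in time $O(nr\cdot(2/\varepsilon)^{r-1/2})$.

We turn this product into a sum. For every constant $\beta>1$, time $O(nr+(\beta/\varepsilon)^{r-1/2})$ suffices, with a hidden constant independent of $n$, $r$, $K$, $\varepsilon$ and the objective. For fixed $r\ge2$ we lower the time further, to $O(n+\varepsilon^{-(r-1/2)}/\log^{\gamma}(1/\varepsilon))$ for every $\gamma<(2r-3)/4$. Apart from linear-time passes over the input, the algorithm then performs asymptotically fewer operations than the earlier one draws directions. Lowering the exponent $r-1/2$, for any single $r\ge2$ and $K\ge2$, would give an exponential speedup for satisfiability with clauses of unbounded width.

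## 1 INTRODUCTION

Let $V\in\mathbb C^{n\times r}$ be nonzero, and let $\mathcal A_K$ be the set of $K$-th roots of unity, $K\ge2$. The problem is

$$\mathrm{OPT}=\max_{z\in\mathcal A_K^n}f(z),\qquad f(z)=z^\dagger VV^\dagger z=\|V^\dagger z\|^2. \tag{1}$$

It includes phase detection, the low-rank surrogates of MAX-CUT and MAX-3-CUT, and Euclidean norm maximization over centered zonotopes. Call $z$ *$(1-\varepsilon)$-optimal* if $f(z)\ge(1-\varepsilon)\mathrm{OPT}$.

A unit vector $c\in\mathbb C^r$ yields a candidate $z(c)$, obtained by rounding the entries of $Vc$ to their nearest roots. Put

$$T=\varepsilon^{-(r-1)}\Big(1+\frac1{K\sqrt\varepsilon}\Big)\le2\varepsilon^{-(r-1/2)}. \tag{2}$$

Theorem 1 of Anonymous (2026) shows that $S=O(2^rT\log(1/\delta))$ uniform directions yield a $(1-\varepsilon)$-optimal candidate with probability $1-\delta$. Every direction is applied to every row, so the time is $O(Snr)$. One can sparsify the rows first, but a sparsifier valid on the whole sphere needs polynomially many rows in $1/\varepsilon$ (Section 6). To our knowledge, every earlier bound pays one of these two factors.

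We show that neither factor is necessary. On a ball of radius $\ell$ near an optimal direction, the nonlinear part of the problem has relative size $O(r\ell^2)$. Smaller balls therefore need fewer sampled rows, and at radius $\sqrt\varepsilon$ the number depends on $r$ alone. We let the directions compete in a tournament over nested balls. Early rounds have many contestants and use few rows, and late rounds have few contestants and use many rows.

**Contributions.** At constant failure probability, the running times compare as follows. Each holds for all $K$ and all $V$.

| Result | Rank | Time |
|---|---|---|
| Anonymous (2026) | any | $O(nr\cdot(2/\varepsilon)^{r-1/2})$ |
| Theorem 1 | any | $O(nr+(\beta/\varepsilon)^{r-1/2})$, any fixed $\beta>1$ |
| Theorem 2 | fixed $r\ge2$ | $O(n+\varepsilon^{-(r-1/2)}/\log^\gamma(1/\varepsilon))$, any $\gamma<\frac{2r-3}4$ |

- *Additive time* (Theorem 1). The factor $nr$ disappears from the cost of the search, and no function of $\varepsilon$ replaces it. For zonotopes in $\mathbb R^d$, $d\ge4$, the time is $O(nd+(\beta/\varepsilon)^{(d-1)/2})$.
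- *Fewer operations than directions* (Theorem 2). The smallest local problems have short descriptions, so their solutions can be reused across the sphere.
- *A barrier at the exponent* (Theorem 3). Both bounds are optimal up to a factor $\varepsilon^{-o(1)}$ for fixed $r\ge2$ and $K$, unless general CNF satisfiability can be decided exponentially faster than by exhaustive search.

## 2 FROM DIRECTIONS TO LOCAL MODELS

**Notation.** Norms are Euclidean, $\mathrm i=\sqrt{-1}$, and $t_+=\max\{t,0\}$. The unit sphere $\mathbb S$ of $\mathbb C^r$ has real dimension $m=2r-1$, and $B(x,\ell)$ is a closed ball in $\mathbb C^r$. The letter $C$ denotes absolute constants. Arithmetic, elementary functions, random draws and rounding to word-sized integers have unit cost.

**The support function.** Discard zero rows, and write row $i$ of $V$ as $w_iu_i$, with $w_i>0$ and $u_i$ a unit row vector. Let $R=\sqrt{\mathrm{OPT}}$ and

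$$\phi(t)=\max_{\zeta\in\mathcal A_K}\mathrm{Re}(\bar\zeta t)\ge0,\qquad h(c)=\sum_iw_i\phi(u_ic)=\max_z\mathrm{Re}(z^\dagger Vc).$$

By Cauchy–Schwarz, $h(c)\le R\|c\|$, and $f(z(c))\ge h(c)^2$ for $c\in\mathbb S$. It therefore suffices to find $c\in\mathbb S$ with $h(c)\ge R\sqrt{1-\varepsilon}$.

An *optimal direction* is a unit vector $c^\star=V^\dagger z^\star/R$ with $z^\star$ optimal. For every $c\in\mathbb C^r$,

$$0\le h(c)-R\,\mathrm{Re}(c^{\star\dagger}c)\le\tfrac R2\|c-c^\star\|^2. \tag{3}$$

The left inequality takes $z=z^\star$ and is the comparison used by Anonymous (2026). The right one follows from $h(c)\le R\|c\|\le R(1+\|c\|^2)/2$.

**Models.** A *model of length $s$* is a real-linear function plus $s$ terms $w\phi(uc)$, where $w>0$ and $u$ is one of the $u_i$. Repetitions are allowed. Thus $h$ is a model of length $n$.

Fix a ball $B=B(x,\ell)$ with $x\in\mathbb S$ and $0<\ell\le8$. Multiplying $u$ by a root of unity does not change its term, so we may assume that $a=ux/\ell$ lies in the sector $\Sigma=\{|\arg t|\le\pi/K\}$. The function $\psi(t)=\phi(t)-\mathrm{Re}\,t$ is nonnegative and vanishes on $\Sigma$. For all $y$,

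$$\phi(u(x+\ell y))=\mathrm{Re}(u(x+\ell y))+\ell\,\psi(a+uy). \tag{4}$$

Let $d(a)$ be the distance from $a$ to the boundary of $\Sigma$, and define

$$\sigma(a)=\begin{cases}1/(1+\mathrm{Re}\,a)&\text{if }|a|\le K,\\ 1/K&\text{if }|a|>K\text{ and }d(a)\le1,\\ 0&\text{otherwise.}\end{cases}$$

A term with $\sigma(a)=0$ is linear on $B$. Every other term has a *mass* $\mu=\ell w\sigma(a)$ and a *profile* $F(y)=\psi(a+uy)/\sigma(a)$. Collecting the linear parts into a row $b$, we can write any model $g$ as

$$g(x+\ell y)=\mathrm{Re}(b(x+\ell y))+\sum_i\mu_iF_i(y),\qquad\|y\|\le1. \tag{5}$$

Its total mass is $W(g,B)=\sum_i\mu_i$.

**Lemma 2.1 (Profiles).** *The following hold uniformly in $K$.*

*(i) Every profile has $F(0)=0$ and is $C$-Lipschitz on the unit ball.*

*(ii) $\sigma(a)\le C\,\mathbf E\,\psi(a+\xi)$ for $\xi\sim\mathcal{CN}(0,1)$.*

*(iii) Let $r\ge2$ and $0<\tau\le1/2$. From $(a,u)$ one can compute, in $O_r(1)$ time, a $\tau$-signature consisting of $O_r(1)$ integers of magnitude $O(\tau^{-1}\log(1/\tau))$. Profiles with equal signatures differ by $O_r(\tau)$ on the unit ball. For a given $B$, only $O_r(\tau^{-m}\log(1/\tau))$ signatures occur.*

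The proof is in Appendix A.

**Lemma 2.2 (Small mass near an optimum).** *If $\|x-c^\star\|\le2\ell$, then $W(h,B)\le CrR\ell^2$.*

*Proof.* Let $\xi\sim\mathcal{CN}(0,I_r)$, so that each $u_i\xi$ is $\mathcal{CN}(0,1)$. Lemma 2.1(ii), (4) and (3) give

$$W(h,B)\le C\big(\mathbf E\,h(x+\ell\xi)-h(x)\big)\le\tfrac{CR}2\,\mathbf E\|x+\ell\xi-c^\star\|^2\le\tfrac{CR}2(4+r)\ell^2.\qquad\square$$

**Lemma 2.3 (Compression).** *Given a model $g$ of length $s$, a ball $B$ and $0<\alpha\le1/2$, one can compute a random model $g'$ of length at most $s'$ in time $O(r(s+s'))$, such that*

$$\mathbf E\sup_B|g-g'|\le\alpha W(g,B),\qquad W(g',B)=W(g,B),$$

*and the expected total weight of each row in $g'$ is at most its total weight in $g$. One may take*

*(a) $s'=O(r\alpha^{-2}\log(1/\alpha))$; or*

*(b) $s'=O(\alpha^{-2m/(m+2)}\log(1/\alpha))$ for fixed $r\ge2$, with constants depending on $r$.*

*Proof.* Put $g$ in the form (5) and keep its linear part. Write $W=W(g,B)$. If $W=0$, we are done.

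For (a), place all profiles in one class and set $\tau=1$. For (b), set $\tau=\frac12\alpha^{2/(m+2)}$ and group the profiles by $\tau$-signature, using radix sort. In both cases, profiles in one class differ by $O(\tau)$.

Let $t\ge1$. From a class of mass $W_q$, draw $t_q=\lceil tW_q/W\rceil$ terms independently, with probabilities proportional to their masses. Give each drawn term mass $W_q/t_q$. The alias method does this in linear time (Vose, 1991). By (4), the result is a model $g'$. The total mass is preserved, and so is the expected weight of each term with $\sigma>0$. The other terms have been absorbed into the linear part.

The new masses are at most $W/t$, so their squares sum to at most $W^2/t$. At a fixed $y$, Hoeffding's lemma shows that $g-g'$ is centered and subgaussian with variance proxy $O(\tau^2W^2/t)$. The difference is also $O(W)$-Lipschitz in $y$. Taking the maximum over a net with $(C/\alpha)^{2r}$ points gives

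$$\mathbf E\sup_B|g-g'|\le\frac{\alpha W}2+O\Big(W\tau\sqrt{r\log(1/\alpha)/t}\Big).$$

Choose $t$ to be a large constant times $r(\tau/\alpha)^2\log(1/\alpha)$. The length of $g'$ is at most $t$ plus the number of classes. This proves (a). For (b), both $(\tau/\alpha)^2$ and $\tau^{-m}$ have order $\alpha^{-2m/(m+2)}$. $\square$

**What the two lemmas give.** Near an optimum, error $\varepsilon R$ requires only $\alpha\approx\varepsilon/(r\ell^2)$. Halving $\ell$ thus shortens a model of type (a) by a factor of about $16$, while the number of balls grows by a factor of about $2^m$. When $m>4$, the smallest balls dominate the work. Part (b) handles the small ranks. Far from an optimum the mass may be large, but we will need no accuracy there.

## 3 HOW MUCH WORK PER DIRECTION?

Let $r\ge2$ and $\ell_j=2^j\sqrt\varepsilon$, and let $J$ be the least integer with $\ell_J\ge4$. Take nested grids of half-open cubes in $\mathbb R^{2r}$, where the cubes at level $j$ have diameter $\ell_j/2$.

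A finite set of directions defines a tree. Its nodes at level $j<J$ are the cubes that contain a direction, and one root at level $J$ contains all directions. Each node picks one of its directions as its center $x$ and owns the ball $B(x,\ell_j)$. A child's center is within $\ell_j/2$ of $x$, so its ball lies inside its parent's ball.

For a small constant $0<\kappa\le1/2$, set

$$\alpha_j=\frac{\kappa}{r\,4^j(j+1)^2}.$$

**Algorithm 1** (Tournament on local models)

1. Draw $S$ uniform directions. Multiply each by a root of unity so that $|\arg c_1|\le\pi/K$, and build the tree.
2. Compute $\hat c=\mathrm{SEARCH}(\text{root},h)$ and return $z(\hat c)$.

At a node of level $j$, the call $\mathrm{SEARCH}(\text{node},g)$ does the following.

1. Compress $g$ on the node's ball with accuracy $\alpha_j$, obtaining $g'$.
2. At a leaf, take the node's directions as candidates. Otherwise take the points $\mathrm{SEARCH}(\text{child},g')$.
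3. Return a candidate that maximizes $g'$.

**Lemma 3.1 (One path suffices).** *Fix the tree and a root-to-leaf path with balls $B_j=B(x_j,\ell_j)$ satisfying $\|x_j-c^\star\|\le2\ell_j$. Let $g_j$ be the compressed models on the path, let $g_{J+1}=h$, and put $E=\sum_j\sup_{B_j}|g_j-g_{j+1}|$. Then $\mathbf E[E]\le C\kappa\varepsilon R$.*

*Let $c^\circ$ lie in the leaf's ball. If the leaf returns a point of that ball whose value under the leaf's model is at least that of $c^\circ$ minus $\Delta$, then*

$$h(\hat c)\ge h(c^\circ)-\Delta-2E.$$

*Proof.* The mass on $B_j$ is a fixed nonnegative linear combination of the row weights. Expected weights do not increase along the path, so Lemma 2.2 gives

$$\mathbf E\,W(g_{j+1},B_j)\le W(h,B_j)\le CrR\ell_j^2. \tag{6}$$

By Lemma 2.3, $\mathbf E[E]\le\sum_j\alpha_jCrR\ell_j^2=C\kappa\varepsilon R\sum_j(j+1)^{-2}$.

Now follow the path upward, tracking how far the current winner falls short of $c^\circ$. Both points lie in $B_j$, so passing from $g_j$ to $g_{j+1}$ increases the shortfall by at most $2\sup_{B_j}|g_j-g_{j+1}|$. The parent's selection maximizes $g_{j+1}$ and cannot increase it. $\square$

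**Lemma 3.2 (Size of a level).** *The number $N_j$ of nodes at level $j$ is at most $C^r\ell_j^{-(2r-2)}(1+1/(K\ell_j))$.*

*Proof.* The root satisfies the bound because $\ell_J<8$. For $j<J$, write $\ell=\ell_j$. The cubes lie in the set where $|\|y\|-1|\le\ell$ and $|\mathrm{Im}\,y_1|\le\pi/K+\ell$. Once $\mathrm{Im}\,y_1$ is fixed, the squared norm of the other $m\ge3$ coordinates lies in a subinterval of $[0,25]$ of length $O(\ell)$. The set therefore has volume at most $(C/\sqrt r)^m\ell(1/K+\ell)$. Divide by the volume $(\ell/\sqrt{8r})^{2r}$ of one cube. $\square$

**Theorem 1 (Additive running time).** *Fix $\beta>1$. For all $r\ge1$, $K\ge2$, $\varepsilon\in(0,1)$, $\delta\in(0,1/2]$ and $V$, a $(1-\varepsilon)$-optimal solution of (1) can be found with probability at least $1-\delta$ in time*

$$O\Big(\big(nr+(\beta/\varepsilon)^{r-1/2}\big)\log(1/\delta)\Big).$$

*More precisely, with $T$ as in (2), the term $(\beta/\varepsilon)^{r-1/2}$ can be replaced by $\beta^rT$ if $r\ne2$, and by $T+\varepsilon^{-5/4}$ if $r=2$. The hidden constants depend only on $\beta$.*

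*Proof.* It suffices to succeed with probability $1/2$. We can then repeat $\lceil\log_2(1/\delta)\rceil$ times and score each output exactly in $O(nr)$ time.

*Rank one.* We use the sweep of Mackenthun (1994) with buckets. Take $\lceil2\pi/(K\sqrt\varepsilon)\rceil$ equally spaced phases in $[0,2\pi/K)$. Each label changes at most once along this grid. Record the resulting change of $V^\dagger z$ at the corresponding index. Prefix sums then give all candidate values in time $O(n+T)$. Some phase is within $\sqrt\varepsilon$ of an optimal direction, and $\cos^2\sqrt\varepsilon\ge1-\varepsilon$, so (3) finishes this case. From now on, $r\ge2$.

*A good draw.* Put $\varepsilon'=\varepsilon/\sqrt\beta$. Call $c$ *good* if $\mathrm{Re}(c^{\star\dagger}c)\ge\sqrt{1-\varepsilon'}$ for some optimal direction $c^\star$. Multiplication by a root of unity preserves this property.

For uniform $c$ and fixed $c^\star$, the overlap $X=|c^{\star\dagger}c|^2$ satisfies $\mathbf{Pr}[X\ge1-t]=t^{r-1}$. The distance $\vartheta$ from $\arg(c^{\star\dagger}c)$ to $(2\pi/K)\mathbb Z$ is independent of $X$ and uniform on $[0,\pi/K]$ (Anonymous, 2026, Lemma 3.2). A draw is good if $X\ge1-(1-1/r)\varepsilon'$ and $\vartheta^2\le\varepsilon'/r$. This has probability at least

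$$e^{-1}\varepsilon'^{\,r-1}\min\Big\{1,\frac K\pi\sqrt{\varepsilon'/r}\Big\}\ge\frac1{C\sqrt r\,\beta^{r/2}T}.$$

Take $S=\lceil2C\sqrt r\,\beta^{r/2}T\rceil\ge T$. With probability at least $3/4$, there is a good draw $c^\circ$.

*Accuracy.* Condition on such a set of draws. Since $\|c^\circ-c^\star\|\le\sqrt{2\varepsilon}$, the centers on the path to $c^\circ$ are within $\ell_j/2+\sqrt2\,\ell_0\le2\ell_j$ of $c^\star$. Lemma 3.1 applies with $\Delta=0$. If $\kappa$ is small in terms of $\beta$, Markov's inequality gives $2E\le(\varepsilon-\varepsilon')R/2$ with probability at least $3/4$. In that event, by (3),

$$h(\hat c)\ge R\sqrt{1-\varepsilon'}-(\varepsilon-\varepsilon')R/2\ge R\sqrt{1-\varepsilon}.$$

*Time.* Use Lemma 2.3(a) for $r\ge4$ and Lemma 2.3(b) for $r\in\{2,3\}$. Models at level $j$ then have length at most

$$s_j=r^{O(1)}2^{4j}(j+1)^5\quad\text{or}\quad s_j=O\big(2^{\theta j}(j+1)^5\big),\qquad\theta=\frac{4m}{m+2}, \tag{7}$$

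respectively, with constants depending on $\kappa$.

The tree is built from the leaves upward by radix sorting the cube coordinates, in time $r^{O(1)}(S+\sum_jN_j)$. A nonroot node at level $j$ costs $O(rs_{j+1})=O(rs_j)$, including the evaluation of its winner by its parent. Each draw costs $O(rs_0)$. Only the root's compression and the final rounding read all $n$ rows. The total is

$$O(nr)+r^{O(1)}\Big(S+\sum_jN_js_j\Big).$$

Lemma 3.2 and $N_j\le S$ give $N_j\le S\min\{1,(C2^{-j})^{2r-2}\}$.

- If $r\ge4$, then $N_j\le SC^62^{-6j}$, so the sum is $r^{O(1)}S$.
- If $r=3$, then $N_j=O(S2^{-4j})$ and $\theta=20/7<4$, so the sum is $O(S)$.
- If $r=2$, Lemma 3.2 gives $N_j=O(4^{-j}\varepsilon^{-1}+8^{-j}\varepsilon^{-3/2}/K)$. Since $\theta=12/5$ and $2^J=O(\varepsilon^{-1/2})$, the sum is $O(\varepsilon^{-5/4}+T)$.

Finally, $r^{O(1)}S=O(\beta^rT)$. $\square$

**The real binary case.** The exponent follows the real dimension of the data.

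**Corollary 3.3.** *Fix $\beta>1$. For $v_1,\dots,v_n\in\mathbb R^d$ with $d\ge4$, signs that maximize $\|\sum_iz_iv_i\|^2$ within a factor $1-\varepsilon$ can be found with probability $1-\delta$ in time $O((nd+(\beta/\varepsilon)^{(d-1)/2})\log(1/\delta))$.*

*Proof.* For $d=2r$, apply Theorem 1 with $K=2$. For $d=2r-1$, identify $\mathbb R^d$ with the subspace $\mathrm{Im}\,c_1=0$, which contains $c^\star$, and draw from its unit sphere. The good cap projects onto a $(d-1)$-ball of radius $\sqrt{\varepsilon'}$, so it has probability $\Omega(\varepsilon'^{\,r-1}/\sqrt r)$. Lemma 3.2 now holds without the term $1/(K\ell_j)$. As $r\ge3$, the proof of Theorem 1 applies with $T=\varepsilon^{-(r-1)}$. $\square$

**Noisy objectives.** Let $Q=Q^\star+H$ with $Q^\star\succeq0$, and let $VV^\dagger$ be the positive part of the top-$r$ spectral truncation of $(Q+Q^\dagger)/2$. By Proposition 4.1 of Anonymous (2026), every $(1-\varepsilon)$-optimal $\hat z$ for $VV^\dagger$ satisfies

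$$\hat z^\dagger Q^\star\hat z\ge(1-\varepsilon)\max_zz^\dagger Q^\star z-2n\big(\lambda_{r+1}(Q^\star)+2\|H\|_2\big).$$

Once $V$ is available, this guarantee is therefore attained within our running times.

## 4 FEWER OPERATIONS THAN DIRECTIONS

Algorithm 1 still touches every draw. We now stop the tree early and solve each leaf by table lookup.

**Theorem 2 (Below the sample size).** *Fix $r\ge2$ and $0<\gamma<(2r-3)/4$. For all $K\ge2$, $\varepsilon,\delta\in(0,1/2]$ and $V$, a $(1-\varepsilon)$-optimal solution can be found with probability at least $1-\delta$ in time*

$$O\Big(\Big(n+\frac{\varepsilon^{-(r-1/2)}}{\log^\gamma(1/\varepsilon)}\Big)\log(1/\delta)\Big).$$

*The hidden constant depends only on $r$ and $\gamma$.*

*Proof.* Constants may now depend on $r$. By Theorem 1 we may assume that $\varepsilon$ is small, and success probability $1/2$ again suffices. Use Lemma 2.3(b) throughout, so that the second bound in (7) holds.

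Let $k$ be the largest integer with $2^{\theta k}(k+1)^7\le\log(1/\varepsilon)$, and put $\ell=\ell_k$. Then $k\to\infty$ and $\ell\to0$ as $\varepsilon\to0$. Draw $O(\ell^{-m})$ directions, enough for one of them to be within $\ell/2$ of an optimal direction $c^\star$ with probability $3/4$. Build the tree with its leaves at level $k$. Internal nodes behave as before.

*Normalizing a leaf.* After compression, change coordinates unitarily so that the leaf's center is $e_1$. The unit vectors in its ball are the points $e_1+\ell y$ with $y$ in

$$Y=\{y:\|y\|\le1,\ \mathrm{Re}\,y_1=-\ell\|y\|^2/2\}.$$

This set is the same for all leaves. It is a Lipschitz graph over an $m$-ball, so a grid gives an $\alpha_k$-net of $Y$ with $O(\alpha_k^{-m})$ points.

In the leaf's model (5), write $b=b_0e_1^\dagger+b'$ with $b_0=\mathrm{Re}(be_1)$. Put $W=\sum_i\mu_i$ and $M=\ell\|b'\|+\ell^2|b_0|+W$. If $M=0$, return the center. Otherwise, on $Y$ the model equals a constant plus $MG(y)$, where

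$$G(y)=\frac1M\Big(\ell\,\mathrm{Re}(b'y)-\tfrac12\ell^2b_0\|y\|^2+\sum_i\mu_iF_i(y)\Big)$$

is $O(1)$-Lipschitz.

*The table.* Let $\tau=\alpha_k/s_k$. The leaf's *key* lists the $\tau$-signatures of its profiles, together with $\ell b'/M$, $\ell^2b_0/M$ and the numbers $\mu_i/M$, rounded to multiples of $\tau$. Two functions $G$ with the same key differ by $O(s_k\tau)=O(\alpha_k)$.

A key is computed in $O(s_k)$ time and has $O(s_k(k+1))=o(\log(1/\varepsilon))$ bits. It therefore indexes a table of size $\varepsilon^{-o(1)}$. When a key first appears, maximize its $G$ over the net and store the maximizer $y$. Every leaf with that key returns $e_1+\ell y$, mapped back to the original coordinates. Each leaf thus maximizes its own model over the unit vectors in its ball, up to an error $\Delta=O(\alpha_kM)$.

*Accuracy.* Condition on the draws, and consider the leaf containing a draw within $\ell/2$ of $c^\star$. Its ball contains $c^\star$, so Lemma 3.1 applies with $c^\circ=c^\star$. It remains to bound $M$ at this leaf.

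On the leaf's ball, its model is within $E$ of $h$ and within $O(W)$ of $\mathrm{Re}(bc)$. By (3),

$$\big|\mathrm{Re}\big((b-Rc^{\star\dagger})c\big)\big|=O(E+W+R\ell^2)$$

on this full-dimensional ball of radius $\ell$. Hence $\ell\|b-Rc^{\star\dagger}\|$ obeys the same bound, and so does $\ell\|b-Re_1^\dagger\|$. Since $\|b'\|\le\|b-Re_1^\dagger\|$ and $|b_0|\le R+\|b-Re_1^\dagger\|$, we get $M=O(E+W+R\ell^2)$.

By (6) and Lemma 3.1, $\mathbf E[M]=O(R\ell^2)$. It follows that $\mathbf E[R-h(\hat c)]=O(\kappa\varepsilon R)$, with a constant independent of $\kappa$. For small $\kappa$, Markov's inequality gives $h(\hat c)\ge(1-\varepsilon/2)R$ with probability at least $3/4$.

*Time.* Filling the table takes $\varepsilon^{-o(1)}$ time. Since $\theta<m$, the remaining work is $O(n)$ plus

$$\sum_{j\ge k}O(\ell_j^{-m}s_j)=O\big(\varepsilon^{-m/2}\,2^{-(m-\theta)k}(k+1)^5\big).$$

Finally, $2^{\theta k}=\log^{1-o(1)}(1/\varepsilon)$ and $(m-\theta)/\theta=(2r-3)/4$. $\square$

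## 5 CAN THE EXPONENT BE LOWERED?

Anonymous (2026) reports instances on which uniform sampling numerically attains the exponent $r-1/2$. The next result concerns all algorithms.

**Theorem 3 (Reduction from satisfiability).** *Fix $r\ge2$, $K\ge2$ and $0<\gamma<1/4$. Suppose a bounded-error algorithm finds $(1-\varepsilon)$-optimal solutions of (1) in time $O(n+\varepsilon^{-(r-1/2-\gamma)})$. Then, in the same machine model, satisfiability of CNF formulas with $\nu$ variables and polynomially many clauses of arbitrary width can be decided with bounded error in time*

$$2^{(1-\gamma/(2r-1))\nu+o(\nu)}.$$

The proof, in Appendix B, encodes the formula as a small oscillating perturbation of a spherical cap.

**Why the width matters.** The recently announced subexponential algorithms for 3-SAT (OpenAI, 2026; Claude, 2026) make bounded-width hypotheses unsuitable as evidence of hardness. Theorem 3 starts from unbounded width, and its saving does not depend on the polynomial that bounds the number of clauses. We know of no satisfiability algorithm with this guarantee.

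## 6 RELATED WORK

**Searching over directions.** Exact enumeration uses $O_{r,K}(n^{2r-1})$ candidates (Kyrillidis & Karystinos, 2014; Anonymous, 2026). Random directions give approximation schemes for low-rank sparse PCA (Asteris et al., 2014) and for the longest vector sum (Shenmaier, 2020). The closest result is Theorem 1 of Anonymous (2026), whose comparison with an optimal direction and overlap law we reuse. Cao et al. (2026) obtain the exponent $(d-1)/2$ deterministically for zonotopes. Our gain is in the cost of the search.

**Sparsifiers and geometric approximation.** A zonotope in $\mathbb R^d$ can be approximated with about $d/\varepsilon^2$ generators (Cohen & Peng, 2015; Reis & Rothvoss, 2026). In fixed dimension, $\varepsilon^{-2(d-1)/(d+2)}$ generators are necessary and sufficient up to logarithms (Bourgain et al., 1989; Bourgain & Lindenstrauss, 1988; Matoušek, 1996). Scanning one global sparsifier for each direction thus costs an extra power of $1/\varepsilon$. Arya et al. (2018) approximate the Minkowski sum of two explicitly given polytopes in time $O(n\log(1/\varepsilon)+\varepsilon^{-(d-1)/2-\alpha})$, for fixed $d$ and $\alpha>0$. Problem (1) concerns a sum of $n$ polygons.

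**Borrowed techniques.** Lemma 2.3 combines sensitivity sampling (Langberg & Schulman, 2010), stratification in the manner of Bourgain & Lindenstrauss (1988), and a linear control variate as in Johnson & Zhang (2013). Tournaments with more accurate late rounds appear in Feige et al. (1994). Simplifying an instance inside each cell before recursing appears in Chan (2013). The table is an instance of the method of Arlazarov et al. (1970). Appendix B uses the width reduction of Schuler (2005) and the approximation of Fourier terms by hinge functions (Breiman, 1993).

**Hardness.** Euclidean norm maximization over zonotopes is W[1]-hard in the dimension (Cao et al., 2026; Das et al., 2026; Dewasurendra & Jayawardhana, 2026). The last of these papers also conditionally excludes approximation schemes whose exponent of $1/\varepsilon$ is independent of the dimension. Theorem 3 addresses the precise exponent at each fixed rank and alphabet.

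## 7 CONCLUSION AND LIMITATIONS

The cost of reading a low-rank objective and the cost of searching its sphere of directions can be paid separately. This holds for every rank and alphabet, with no assumption on $V$.

The algorithms are randomized, their constants are not optimized, and we report no experiments. When $n$ is much smaller than $\varepsilon^{-1/2}$, exact enumeration may be faster. For $r=2$ and $K\gg\varepsilon^{-1/4}$, the term $\varepsilon^{-5/4}$ in Theorem 1 exceeds $T$, and we do not know whether it is needed. Optimality of the exponent is conditional, whereas Theorems 1 and 2 use no complexity assumption.

## A PROOF OF LEMMA 2.1

Since $a\in\Sigma$, we have $F(0)=0$. We use the identity

$$\psi(t)=\max_{e^{\mathrm i\vartheta}\in\mathcal A_K}2\sin(\vartheta/2)\,\mathrm{Im}(e^{-\mathrm i\vartheta/2}t). \tag{8}$$

**Parts (i) and (ii) for $|a|>K$.** We may assume $d(a)\le1$ and, by conjugation symmetry, $\mathrm{Im}\,a\ge0$. For $|t|\le1$, the arguments of $a+t$ and $a$ differ by at most $\arcsin(1/K)\le\pi/(2K)$. The root nearest to $a+t$ is therefore $1$ or $e^{2\pi\mathrm i/K}$, and

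$$\psi(a+t)=2\sin(\pi/K)\big(\mathrm{Im}(e^{-\mathrm i\pi/K}t)-d(a)\big)_+. \tag{9}$$

Since $2\le K\sin(\pi/K)\le\pi$, this proves (i). By (8), the right side of (9) is a lower bound for all $t\in\mathbb C$. Its Gaussian expectation is $\Omega(1/K)$, which proves (ii).

**Parts (i) and (ii) for $|a|\le K$.** Write $a=p+\mathrm iq$. Then $0\le p\le K$ and $|q|\le\pi|a|/K\le\pi$.

Suppose $|w-p|\le\pi+1$, and let $\zeta$ be a root nearest to $w$. Then $|\zeta-1|\le\min\{2,2|\arg w|\}=O(1/(1+p))$. The corresponding linear piece of $\psi$ has gradient $\zeta-1$. Its derivative in the real direction is $-|\zeta-1|^2/2=O(1/(1+p)^2)$. Also $\psi(w)=O(1/(1+p))$, because $\psi(p)=0$. These three bounds show that

$$(1+p)\,\psi(p+\mathrm iq+t)\ \text{ is }O(1)\text{-Lipschitz in }(\log(1+p),q,t) \tag{10}$$

on $p\ge0$, $|q|\le\pi$, $|t|\le1$. This proves (i).

For (ii), take $\vartheta=\frac{2\pi}K\lceil\frac K{3(1+p)}\rceil$ in (8). Then $2/(1+p)\le\vartheta\le\pi$ and $p\vartheta=O(1)$, so $|\mathrm{Im}(e^{-\mathrm i\vartheta/2}a)|\le|q|+p\vartheta/2\le C$. Hence

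$$\mathbf E\,\psi(a+\xi)\ge2\sin(\vartheta/2)\,\mathbf E(\mathrm{Im}\,\xi-C)_+=\Omega(1/(1+p)).$$

**Part (iii).** A signature records the grid cube of side $\tau$ in $\mathbb R^{2r}$ that contains $u$. It also records which of the following cases applies, with the data listed.

1. *$|a|>K$.* Record the sign of $\mathrm{Im}\,a$ and $\lfloor d(a)/\tau\rfloor$. By (9), the signature determines $F$ within $O_r(\tau)$.

2. *$|a|\le K$ and $1/\tau\le p\le\tau K$.* Record nothing more. Here $q=O(\tau)$. With $w=a+uy$, the bounds $|w|\cos(\pi/K)\le\phi(w)\le|w|$ give
$$F(y)=\frac{(1+p)(\mathrm{Im}\,w)^2}{|w|+\mathrm{Re}\,w}+O(p^2/K^2)=\tfrac12(\mathrm{Im}(uy))^2+O(\tau).$$

3. *$|a|\le K$, and case 2 fails.* Record $\lfloor q/\tau\rfloor$ and whether $p<1/\tau$. If so, record $\lfloor\tau^{-1}\log(1+p)\rfloor$. Otherwise $\tau K<p\le K$, and we record $\lfloor\tau^{-1}\log\frac{1+K}{1+p}\rfloor$. Either logarithm is $O(\log(1/\tau))$. By (10), the signature determines $F$ within $O_r(\tau)$.

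It remains to count the signatures for a fixed ball. For a uniform unit row $u$, the number $ux$ has the bounded density $\frac{r-1}\pi(1-|t|^2)^{r-2}$ on the unit disk. Comparing volumes in a shell of thickness $O_r(\tau)$ therefore bounds the number of cubes that meet a set of unit rows:

- $O_r(\tau^{-m})$ for the whole sphere;
- $O_r(\tau^{-(m-1)})$ if $ux$ is confined to a strip of width $O(\tau)$;
- $O_r(\tau^{-(m-2)})$ if $ux$ is confined to a disk of radius $O(\tau)$.

Case 2 uses the first bound. In case 1, each of the $O(1/\tau)$ values of the extra data confines $ux=\ell a$ to such a strip. In case 3, each of the $O(\tau^{-2}\log(1/\tau))$ values confines $ux$ to a disk of radius $O(\tau\ell(1+p))$. This radius is $O(\tau)$, since $\ell p\le1$ and $\ell\le8$. The total is $O_r(\tau^{-m}\log(1/\tau))$. $\square$

## B PROOF OF THEOREM 3

Asymptotics are as $\nu\to\infty$, and constants may depend on $r$, $K$ and $\gamma$. As before, $m=2r-1$. Other auxiliary symbols are local to this appendix.

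**Step 1: reducing the width.** Remove tautologies and repeated literals, and put $k=\lceil\nu^{1/4}\rceil$. While some clause has more than $k$ literals, branch: either truncate it to its first $k$ literals, or set those literals to false. A path has $\nu^{O(1)}$ branches of the first kind and at most $\nu/k$ of the second. We obtain $\nu^{O(\nu/k)}=2^{o(\nu)}$ formulas of width at most $k$, and the input is satisfiable exactly when one of them is. Fix one such formula.

**Step 2: a trigonometric polynomial.** Let $L=\lceil\sqrt{\nu/m}\rceil$. Choose $L$ distinct primes in $[2^L,2^{L+1}]$, and let $N$ be their product. Then $N^m=2^{\nu+o(\nu)}$. Give each variable a distinct triple $(j,P,t)$, consisting of a coordinate $j\le m$, a chosen prime $P$ and a bit position $t\le L$.

The Fejér kernel $\Lambda_P(s)=|P^{-1}\sum_{l=0}^{P-1}e^{2\pi\mathrm ils}|^2$ satisfies $\sum_{a=0}^{P-1}\Lambda_P(s-a/P)=1$. To the variable $(j,P,t)$ associate

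$$q(y)=\sum_{\substack{0\le a<P\\ \text{bit }t\text{ of }a\text{ is }1}}\Lambda_P\Big(\frac{Ny_j-a}P\Big)\in[0,1],\qquad y\in\mathbb R^m.$$

If $Ny_j$ is an integer, then $q(y)$ is bit $t$ of its residue modulo $P$. By the Chinese remainder theorem, every assignment occurs at some $y\in[0,1]^m$.

Let $\Pi(y)$ be the expected number of violated clauses when each variable is independently true with probability $q(y)$. If the formula is satisfiable, $\Pi$ has a zero in $[0,1]^m$. Otherwise $\Pi\ge1$ everywhere.

Each $q$ and each $1-q$ has fewer than $2P$ Fourier terms, with coefficients of modulus at most $1$ and angular frequencies at most $2\pi N$. Expanding the clauses writes $\Pi$ as a sum of $\nu^{O(1)}2^{(L+2)k}=N^{o(1)}$ terms $A\cos(\langle\xi,y\rangle+\varphi)$, with $|A|\le1$ and $\|\xi\|\le2\pi kN$.

**Step 3: a convex piecewise linear function.** Set $\eta=\gamma/(2m)$, $\rho=N^{-\eta}$, $\varepsilon=\rho^3N^{-2}$ and $D=\{x\in\mathbb R^m:\|x\|\le\sqrt\rho\}$. Define

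$$\Phi(x)=\sqrt{1+\|x\|^2}-1-\varepsilon\,\Pi(x/\rho).$$

On $D$, a Taylor polynomial of constant degree approximates the square root within $o(\varepsilon)$. Its homogeneous parts of degree at least $4$ are fixed linear combinations of powers of linear forms. Hence, on $D$,

$$\Phi(x)=\tfrac12\|x\|^2+\sum_lg_l(\langle a_l,x\rangle)+o(\varepsilon),$$

with $N^{o(1)}$ unit vectors $a_l$ and smooth functions $g_l$. These satisfy $\sum_l(|g_l(0)|+|g_l'(0)|)=o(\rho)$. The numbers $\mu_l=\sup_{|s|\le\sqrt\rho}|g_l''(s)|$ sum to at most $O(\rho)+\varepsilon\rho^{-2}N^{2+o(1)}=o(1)$.

Add $\mu_ls^2/2$ to each $g_l$, and subtract these terms from $\frac12\|x\|^2$. The remaining quadratic form is positive semidefinite, so diagonalizing it gives $m$ further convex terms. After renaming, $\Phi=\sum_lg_l(\langle a_l,x\rangle)+o(\varepsilon)$ on $D$. Each $g_l$ is now convex on $[-\sqrt\rho,\sqrt\rho]$, and $\sum_l\sup g_l''=O(1)$ there.

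Replace each $g_l$ by the maximum of its tangents at $O(N/\rho)$ points spaced at most $\rho^2/N$ apart across $[-m\rho,m\rho]$. This maximum is at most $g_l$ on $[-\sqrt\rho,\sqrt\rho]$. On $[-m\rho,m\rho]$, the errors sum to $O(\rho^4/N^2)=o(\varepsilon)$. The sum of the replacements has the form

$$G(x)=b_0+\langle b,x\rangle+\sum_iw_i|\langle a_i,x\rangle-t_i|,\qquad w_i>0,$$

with at most $N^{1+\eta+o(1)}$ terms, where each $a_i$ is one of the $a_l$. The bounds on the $g_l$ show that $|b_0|$, $\|b\|$, $\sum_iw_i$ and $\max_i|t_i|$ are $O(\rho)$. Moreover,

$$G\le\Phi+o(\varepsilon)\ \text{ on }D,\qquad G\ge\Phi-o(\varepsilon)\ \text{ on }[0,\rho]^m. \tag{11}$$

**Step 4: the matrix $V$.** Choose a unit vector $e\in\mathbb R^m$ with $|\langle a_l,e\rangle|\ge N^{-o(1)}$ for all $l$. There are only $N^{o(1)}$ directions $a_l$, so a random $e$ works with high probability. Change the signs of pairs $(a_i,t_i)$ so that $\langle a_i,e\rangle>0$. Identify $\mathbb R^m$ isometrically with the real orthogonal complement of $e_1$ in $\mathbb C^r$, sending $e$ to $\mathrm ie_1$. Write $c=x_0e_1+x$ with $x_0$ real.

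Let $v_i$ be the complex row with $\mathrm{Im}(v_ic)=\langle a_i,x\rangle-t_ix_0$. Then $\|v_i\|\le2$ and $v_ie_1=\langle a_i,e\rangle-\mathrm it_i$. For $c\in e_1+D$ we thus have $\arg(v_ic)=o(1)$, and so

$$\phi(e^{\mathrm i\pi/K}v_ic)=\cos(\pi/K)\,\mathrm{Re}(v_ic)+\sin(\pi/K)\,|\mathrm{Im}(v_ic)|.$$

Give $V$ the rows $w_ie^{\mathrm i\pi/K}v_i/\sin(\pi/K)$, together with one row $v_0$ defined by

$$\mathrm{Re}(v_0c)=(1+b_0)x_0+\langle b,x\rangle-\cot(\pi/K)\sum_iw_i\,\mathrm{Re}(v_ic).$$

Since $v_0=e_1^\dagger+O(\rho)$, we have $\phi(v_0c)=\mathrm{Re}(v_0c)$ on $e_1+D$. Therefore $h(e_1+x)=1+G(x)$ for $x\in D$.

Rotate an optimum so that $v_0$ has label $1$. The other rows have total norm $O(\rho)$, so $V^\dagger z^\star=e_1+O(\rho)$. This vector is a positive multiple of a point of $e_1+D$. Consequently

$$R=\max_{x\in D}\frac{1+G(x)}{\sqrt{1+\|x\|^2}}.$$

By (11), $\mathrm{OPT}\ge1-o(\varepsilon)$ if the formula is satisfiable, and $\mathrm{OPT}\le1-2\varepsilon+o(\varepsilon)$ otherwise. Comparing the value of a $(1-\varepsilon)$-optimal solution with $1-3\varepsilon/2$ distinguishes the two cases. The gap survives rounding the entries of $V$ to $O(\log N)$ bits.

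**Step 5: time.** Constructing and solving one instance takes time

$$N^{1+\eta+o(1)}+O\big(N^{(2+3\eta)(m/2-\gamma)}\big)=O(N^{m-\gamma}).$$

Repeat each call $O(\nu)$ times, keeping the best value, so that all $2^{o(\nu)}$ formulas are decided correctly with high probability. The total time is $2^{(1-\gamma/m)\nu+o(\nu)}$. $\square$
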